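\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{lemm}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\par\noindent{\bf Proof.}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\sd}{\mathsf d}

\begin{document}

\title{Information Limits of Delay-Compensated Linear Time-Invariant Control for Reaction-Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural operator that turns the functional coefficient of a PDE into a controller passes that coefficient through finitely many features. We determine how many are needed for a one-dimensional reaction-diffusion PDE with a boundary input delay $D\to\infty$. The reactivity ranges over a $C^r$ class with $\|\lambda\|_\infty\le B$, where $\mu=B-\pi^2>0$. For linear time-invariant controllers that measure the flux at the uncontrolled end, the least number of continuous features from which a stabilizing controller can be produced is $(1+o(1))\mu D/(2\ln D)$. The least number of such controllers that together stabilize the class is $\exp((1+o(1))\mu^2D^2/(4\ln D))$. The lower bounds allow any controller order and any decoding rule, and the upper bounds are attained by finite-dimensional, exponentially stabilizing controllers. Both laws are independent of $r$ and hold even when only one mode is unstable. Linear time-invariant full-state feedback, which includes DeepONet backstepping, has the same orders of complexity when the closed-loop gain is at most $\e^{AD}$ for a fixed $A>\mu$. For the number of controllers, a gain of $\exp(\e^{\kappa D})$ with $0<\kappa<\mu$ may be allowed.
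\end{abstract}

\section{Introduction}

For a reaction-diffusion PDE with a long input delay, we find how much information about the reactivity must reach a linear time-invariant (LTI) controller for the closed loop to be stable, whether the controller is learned, tabulated or computed.

\subsection{Delay compensation for parabolic PDEs}

When its coefficients are known, an unstable reaction-diffusion equation can be stabilized through an input delay of any length. Krsti\'c \cite{K09} did so by backstepping. Prieur and Tr\'elat \cite{PT19} applied a predictor to the unstable modes, and Lhachemi and Prieur \cite{LP22} treated boundary measurements. The modal designs suggest that a plant with one unstable mode can be summarized, for the purpose of stabilization, by a fixed number of parameters. In the settings considered here, this fails as the delay grows.

\subsection{Learned controllers and the size of a plant description}

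DeepONet \cite{Lu21} approximations of backstepping gains were introduced in \cite{BSK24,KBS24}. Our starting point is the paper of Wang, Diagne and Krsti\'c \cite{WDK23}, which learns the map from the reactivity to the gains of the compensator in \cite{K09}. In that design the controller depends on the reactivity only through the outputs of a branch network. The analysis rests on universal approximation, so it leaves the number of these outputs undetermined. Recent stability theorems of this type still give no bound on network size, as is pointed out in \cite{BKS26}. Lower bounds are known for the approximation of operators \cite{LMK22,LS23}, but they do not apply to stabilization, since a controller need not be close to any prescribed one.

The question also has a history in control theory. Zames \cite{Z79} proposed metric entropy and dimension as measures of the complexity of a class of systems (see also \cite{HAB22}). Anderson et al.\ \cite{A00} showed how to cover an uncertain family by finitely many controllers. Tight counts were obtained by Fu \cite{F96} for a class of finite-dimensional plants, and by Preiss and Sukhatme \cite{PS21} for near-optimal scalar linear-quadratic control. We know of no earlier sharp count for a PDE with a functional coefficient.

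\subsection{Contribution of the paper}

Let $\mu>0$ be the largest open-loop growth rate in the class of plants. For LTI feedback of the flux at the uncontrolled end, Theorem~\ref{T1} shows that stabilization takes
\begin{align}\label{laws}
(1+o(1))\frac{\mu D}{2\ln D}\ \text{ continuous features},\qquad
(1+o(1))\frac{\mu^2D^2}{4\ln D}\ \text{ nats},
\end{align}
as $D\to\infty$. The number of nats is the natural logarithm of the number of controllers. Each amount is both necessary and sufficient. Theorem~\ref{T2} shows that measuring the whole state saves at most a constant factor, under the restrictions on the closed-loop gain stated in the abstract. Under those restrictions it bounds from below the number of branch outputs of every DeepONet design of the form in \cite{WDK23}.

The reason for \eqref{laws} is that a flux controller needs to know one entire function, the characteristic function of the plant, to accuracy roughly $\e^{-\mu D}$. Describing the reactivity itself to that accuracy would take at least exponentially many bits \cite{KT59}.

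Most of the work is in the converses.
\begin{itemize}
\item For flux feedback, we prove that among three plants close to an unstable constant reactivity and sharing a stabilizing controller, two have exponentially close characteristic functions. The link between three plants and functions omitting two values is classical in simultaneous stabilization \cite{B94,E12}. We extract from it the exact exponent in $D$, with no bound on the controller.
\item For full-state feedback, the identity behind the three-plant argument is lost. We replace it by a counting argument along the spatial interval. It uses a density increment, a Johnson-type intersection bound, and the device, familiar from random walks on affine groups \cite{LV16}, of subtracting two trajectories to remove translations.
\end{itemize}
The upper bounds combine standard interpolation design \cite{DFT92} with the counting of Taylor coefficients used in \cite{KT59}.

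\textbf{\emph{Organization of paper.}} Section~\ref{S2} formulates the problem. Section~\ref{S3} measures the set of characteristic functions. Sections~\ref{S4} and~\ref{S5} treat flux feedback and full-state feedback. Section~\ref{S6} concludes, and the longer proofs are in the appendices.

\section{Delay-Compensated Control from a Finite Description of the Plant}\label{S2}

Consider the plant
\begin{align}\label{plant}
u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=U(t-D),
\end{align}
on $x\in(0,1)$. Fix an integer $r\ge0$ and numbers $B>\pi^2$, $B'>0$. The reactivity belongs to
\begin{align*}
\Lambda=\{\lambda\in C^r([0,1];\mathbb R):\ \|\lambda\|_\infty\le B,\ \|\lambda^{(j)}\|_\infty\le B'\text{ for }1\le j\le r\},
\end{align*}
which carries the $C^r$ topology. We put $\mu=B-\pi^2$ and $\Cp=\{\re s>0\}$. Positive constants $c,C$ may depend on $B,B',r$ and on auxiliary parameters declared fixed. They do not depend on $D$, the reactivity or the controller. The same holds for $o(1)$ terms and for the meaning of ``large $D$.''

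Let $X=\{f\in C^1[0,1]:f(0)=0\}$ with norm $\|f'\|_\infty$. Define $\varphi_\lambda(\cdot,s)\in X$ and the \emph{characteristic function} $\Delta_\lambda$ by
\begin{align}\label{ode}
\partial_x^2\varphi_\lambda=(s-\lambda)\varphi_\lambda,\qquad \partial_x\varphi_\lambda(0,s)=1,\qquad \Delta_\lambda(s)=\varphi_\lambda(1,s).
\end{align}
For the heat equation, which is the backstepping target system, the characteristic function is $H(s)=\sinh\sqrt s/\sqrt s$. We use the following standard facts \cite[Ch.~1--2]{PT87}. The functions in \eqref{ode} are entire in $(s,\lambda)$, and
\begin{align}\label{growth}
|\Delta_\lambda(s)|\le\|\varphi_\lambda(\cdot,s)\|_X\le\exp\big(\|s-\lambda\|_\infty^{1/2}\big),
\end{align}
also for complex $\lambda$. For real $\lambda$, the zeros of $\Delta_\lambda$ are the open-loop eigenvalues $\mu_1(\lambda)>\mu_2(\lambda)>\cdots$, and
\begin{align}\label{prod}
\Delta_\lambda(s)=\prod_{j\ge1}\frac{s-\mu_j(\lambda)}{\pi^2j^2},\qquad \min\lambda\le\mu_j(\lambda)+\pi^2j^2\le\max\lambda .
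\end{align}
On $\re s\ge0$ we have $|H|\ge1$, and $H\to\infty$ as $|s|\to\infty$. There the Volterra equation for \eqref{ode} gives, for $\lambda,\tilde\lambda\in\Lambda$,
\begin{align}\label{asym}
\Big|\frac{\Delta_\lambda}{H}-1\Big|\le\frac{C}{|1+s|^{1/2}},\qquad
\|\varphi_\lambda\|_X\le C|1+s|^{1/2}|H|,\qquad
\|\varphi_\lambda-\varphi_{\tilde\lambda}\|_X\le C|H|\,\|\lambda-\tilde\lambda\|_\infty .
\end{align}
In particular, $c|H|\le1+|\Delta_\lambda|\le C|H|$ on $\re s\ge0$.

In the Laplace domain the plant is $\hat u=\e^{-Ds}\varphi_\lambda\hat U/\Delta_\lambda$. A \emph{controller} is a law $\hat U=K(s)\hat u$, where $K$ takes values in the dual space $X^*$ and is holomorphic and bounded on some half-plane $\re s>\sigma$. It may be unstable and infinite-dimensional. It is a \emph{flux controller} if $K(s)f=k(s)f'(0)$ for a scalar function $k$. The exact and learned backstepping laws have the form
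\begin{align}\label{bs}
U(t)=\int_0^1\gamma(y)u(y,t)\dd y+\int_0^Dq(\tau)U(t-\tau)\dd\tau .
\end{align}
For any $\gamma\in L^2$ and $q\in L^1$ this is a controller, with $K=\langle\gamma,\cdot\rangle/(1-\hat q)$.

For large real $s$, set
\begin{align}\label{ab}
a_\lambda=\big(\Delta_\lambda-\e^{-Ds}K\varphi_\lambda\big)^{-1},\qquad b_\lambda=a_\lambda K .
\end{align}
If $\hat U=K(\hat u+\hat n)+\hat d$, with sensor noise $n$ and actuator disturbance $d$, then
\begin{align*}
\hat U=\Delta_\lambda(a_\lambda\hat d+b_\lambda\hat n),\qquad \hat u_x(0)=\e^{-Ds}(a_\lambda\hat d+b_\lambda\hat n).
\end{align*}
We say that $K$ \emph{stabilizes} $\lambda$ if $a_\lambda$ and $b_\lambda$ extend holomorphically to $\Cp$ and the \emph{closed-loop gain}
\begin{align}\label{gain}
\Gamma(K,\lambda)=\sup_{\Cp}\,(1+|\Delta_\lambda|)\big(|a_\lambda|+\|b_\lambda\|_{X^*}\big)
\end{align}
is finite. This is the usual internal stability. Evaluating $a_\lambda\Delta_\lambda-\e^{-Ds}b_\lambda\varphi_\lambda=1$ at $s=\mu$ shows that $\Gamma\ge\e^{\mu D}$ for $\lambda\equiv B$. Thus a gain exponential in $D$ cannot be avoided.

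We count information in two ways.
\begin{itemize}
\item A \emph{bank} is a finite set of controllers such that every $\lambda\in\Lambda$ is stabilized by one of them.
\item A \emph{design with $p$ features} consists of a continuous encoder $E:\Lambda\to\mathbb R^p$ and an arbitrary decoder $z\mapsto K_z$, such that $K_{E(\lambda)}$ stabilizes $\lambda$ for every $\lambda\in\Lambda$. Continuity is imposed as in the theory of nonlinear widths \cite{DHM89}.
\end{itemize}
Let $N_{\rm flux}(D)$ and $p_{\rm flux}(D)$ be the least size of a bank and the least number of features when only flux controllers are used. Let $N(D,\bar\Gamma)$ and $p(D,\bar\Gamma)$ be the corresponding numbers when all controllers are allowed but each plant must be stabilized with gain at most $\bar\Gamma$.

\section{Accuracy of Approximation of the Characteristic Function}\label{S3}

We compare reactivities through
\begin{align*}
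\sd(\lambda_1,\lambda_2)=\max_{|s|\le1}|\Delta_1(s)-\Delta_2(s)|,
\end{align*}
where, here and below, a subscript $j$ abbreviates $\lambda_j$. At exponentially small scales the choice of the disc is immaterial.

\begin{lemm}\label{Lprop}
{\bf\em [propagation of smallness]}
Fix $R,\rho,\beta>0$. Let $f=\Delta_1-\Delta_2$ with $\lambda_1,\lambda_2\in\Lambda$. If the mean of $\ln|f|$ over a circle $|s-s_0|=\rho$ with $|s_0|\le R$ is at most $-\beta D$, then $|f(s)|\le\e^{-(\beta-o(1))D}$ for $|s|\le R$.
\end{lemm}

\begin{pf}
Assume $f\not\equiv0$. The mean $m(t)$ of $\ln|f|$ over $|s-s_0|=t$ is convex in $\ln t$, and $m(D)\le C\sqrt D$ by \eqref{growth}. Hence $m(\ln D)\le-(\beta-o(1))D$. On the disc $|s-s_0|\le\ln D$, the function $\ln|f|-C\sqrt{\ln D}$ is subharmonic and nonpositive. The Poisson kernel of this disc is $1+o(1)$ at points with $|s|\le R$, which proves the claim.
\end{pf}

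Our features are the Taylor coefficients $E_k(\lambda)=\Delta_\lambda^{(k)}(0)/k!$. They are continuous in $\lambda$ and come from a cascade of linear ODEs. Namely, $E_k=y_k(1)$, where $y_k''+\lambda y_k=y_{k-1}$, $y_{-1}=0$, and all initial data vanish except $y_0'(0)=1$.

\begin{lemm}\label{Lup}
{\bf\em [few features determine the characteristic function]}
Fix $\beta'>\beta>0$ and let $n=\lceil\beta'D/(2\ln D)\rceil$. For large $D$,
\begin{align}\label{close}
\max_{k<n}|E_k(\lambda_1)-E_k(\lambda_2)|\le\frac{\e^{-\beta D}}{2n}\quad\Longrightarrow\quad\sd(\lambda_1,\lambda_2)\le\e^{-\beta D}.
\end{align}
Moreover, $\Lambda$ is a union of at most $\exp((1+o(1))\beta'^2D^2/(4\ln D))$ sets of $\sd$-diameter at most $\e^{-\beta D}$.
\end{lemm}

\begin{pf}
Cauchy's estimate on $|s|=k^2$ and \eqref{growth} give $|E_k|\le C\e^kk^{-2k}$, with $0^0=1$. Since $2n\ln n=(1+o(1))\beta'D$, we have $\sum_{k\ge n}|E_k|\le\e^{-\beta D}/4$, and \eqref{close} follows.

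For $k<n$ we have $\e^{\beta'D}k^{-2k}\ge1$. The range of $E_k$ is therefore covered by at most $\e^{Cn+\beta'D}k^{-2k}$ intervals of length $\e^{-\beta D}/(2n)$. The logarithm of the product of these numbers is $n\beta'D-n^2\ln n+O(n^2)$, which has the stated size.
\end{pf}

Conversely, small smooth perturbations of a constant reactivity move the Taylor coefficients independently of one another.

\begin{lemm}\label{Lcube}
{\bf\em [a cube of characteristic functions]}
Fix a constant $\lambda_*\in(0,B)$. There is $C_*$ such that, for all large $n$, there is a continuous map $\xi\mapsto\lambda_\xi$ from $[0,1]^n$ to $\Lambda$ with $\|\lambda_\xi-\lambda_*\|_\infty\le\e^{-n}$ and
\begin{align}\label{cube}
\frac1{k!}\big(\Delta_{\lambda_\xi}-\Delta_{\lambda_*}\big)^{(k)}(\lambda_*)=\e^{-C_*n}n^{-2k}\xi_k,\qquad k=0,\dots,n-1 .
\end{align}
\end{lemm}

\begin{pf}In Appendix~\ref{Acube}.\end{pf}

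\section{Stabilization under Flux Feedback}\label{S4}

\subsection{Accuracy that suffices}

\begin{propo}\label{Psuff}
{\bf\em [one controller for nearby characteristic functions]}
Fix $\eta>0$ and let $D$ be large. For each $\lambda_0\in\Lambda$ there is a real finite-dimensional flux controller that stabilizes, with gain at most $\e^{(\mu+\eta)D}$, every $\lambda\in\Lambda$ with $\sd(\lambda,\lambda_0)\le\e^{-(\mu+\eta)D}$. Each of these closed loops is exponentially stable in the norm
\begin{align*}
\|u(t)\|_{L^2}+|\zeta(t)|+\max_{t-D\le\tau\le t}|U(\tau)|,
\end{align*}
where $\zeta$ is the state of the controller.
\end{propo}

\begin{pf}In Appendix~\ref{Asuff}.\end{pf}

\subsection{Accuracy that is necessary}

Let an arbitrary controller $K$ stabilize $\lambda_1\in\Lambda$, and let $\lambda_2\in\Lambda$. Define on $\Cp$
\begin{align}\label{F}
\ell=-\e^{-Ds}b_1,\qquad F=a_1\Delta_2+\ell\varphi_2 .
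\end{align}
Since $a_1\Delta_1+\ell\varphi_1=1$, we have
\begin{align}\label{id}
\Delta_1F-\Delta_2=\Delta_1\,\ell\varphi_2-\Delta_2\,\ell\varphi_1,\qquad \ell\varphi_1=1\ \text{ at }s=\mu_1(\lambda_1).
\end{align}
For large real $s$, $F=a_1/a_2$. If $K$ also stabilizes $\lambda_2$, exchanging the indices produces a holomorphic reciprocal of $F$. Hence $F$ has no zeros in $\Cp$, and \eqref{asym} gives
\begin{align}\label{Fbound}
|F(s)|^{\pm1}\le C|1+s|^{1/2}\max_{j=1,2}\Gamma(K,\lambda_j).
\end{align}

For the lower bounds, fix $\lambda_*\in(\pi^2,B)$, put $\nu=\lambda_*-\pi^2$, and fix $0<\eta<\min\{1,\nu/10\}$. Call $\lambda\in\Lambda$ \emph{near} $\lambda_*$ if $\|\lambda-\lambda_*\|_\infty\le\eta/4$. Let $\mathcal D_0$ be the closed disc of radius $\eta$ centered at $\mu_1(\lambda_1)$.

Feedback has no effect during the first $D$ units of time. The next lemma expresses this by showing that the closed-loop ratio $F$ must be close to the open-loop ratio $\Delta_2/\Delta_1$.

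\begin{lemm}\label{Ldelay}
{\bf\em [constraint imposed by the delay]}
Fix $C_0>0$ and let $D$ be large. Suppose that a controller stabilizes $\lambda_1$ and $\lambda_2$, both near $\lambda_*$, and that for some $M\ge1$,
\begin{align}\label{hyp}
|F'(s)/F(s)|\le M\exp\big(C_0\sqrt{D|1+s|}\big),\qquad\re s\ge\eta .
\end{align}
Put $\epsilon=M\e^{-(\nu-3\eta)D}$. Then $\big|\ln|\Delta_1F/\Delta_2|\big|\le\epsilon$ on $\partial\mathcal D_0$. If $\epsilon\le1$, then $|\Delta_1F-\Delta_2|\le C\epsilon$ on $\mathcal D_0$. Neither $C$ nor the threshold for $D$ depends on $M$.
\end{lemm}

\begin{pf}In Appendix~\ref{Adelay}.\end{pf}

For flux controllers, the presence of a third plant yields \eqref{hyp} without any bound on the gain.

\begin{propo}\label{Pthree}
{\bf\em [three plants with a common controller]}
Let $D$ be large. If one flux controller stabilizes three reactivities near $\lambda_*$, then two of them are at $\sd$-distance at most $\e^{-(\nu-4\eta)D}$.
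\end{propo}

\begin{pf}In Appendix~\ref{Athree}.\end{pf}

The exponents in Propositions~\ref{Psuff} and~\ref{Pthree} agree in the limit $\eta\to0$, $\lambda_*\to B$. This gives the main result.

\begin{theorem}\label{T1}
{\bf\em [main result---information needed under flux feedback]}
For every $r\ge0$, $B>\pi^2$ and $B'>0$, as $D\to\infty$,
\begin{align}\label{main}
p_{\rm flux}(D)=(1+o(1))\frac{\mu D}{2\ln D},\qquad
\ln N_{\rm flux}(D)=(1+o(1))\frac{\mu^2D^2}{4\ln D}.
\end{align}
For any fixed $A>\mu$, both formulas remain true if the controllers must also be finite-dimensional and exponentially stabilizing, with gain at most $\e^{AD}$.
\end{theorem}

\begin{pf}
\emph{Upper bounds.} Apply Lemma~\ref{Lup} with $\beta=\mu+\eta$ and $\beta'=\mu+2\eta$. Pick one $\lambda_0$ in each set of the covering and take its controller from Proposition~\ref{Psuff}. These controllers form a bank. Doing the same in each fiber of $(E_0,\dots,E_{n-1})$ gives a design with $n$ features. Now let $\eta\to0$.

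\emph{Lower bound on the bank.} Put $\beta=\nu-6\eta$ and $n=\lfloor\beta D/(2\ln D)\rfloor$, and take the family of Lemma~\ref{Lcube}. Its members are near $\lambda_*$. Set
\begin{align*}
h_k=\e^{-(\nu-5\eta)D+C_*n}\,n^{2k},\qquad k<n .
\end{align*}
Since $n^{2n}\le\e^{\beta D}$ and $n=o(D)$, all $h_k$ are smaller than $1/2$ for large $D$. Suppose that one flux controller stabilizes $\lambda_\xi$ for three points $\xi$. By Proposition~\ref{Pthree} and Lemma~\ref{Lprop}, two of the three characteristic functions differ by less than $\e^{-(\nu-5\eta)D}$ on $|s-\lambda_*|\le1$. By Cauchy's estimate and \eqref{cube}, the corresponding points satisfy
\begin{align}\label{two}
|\xi_k-\xi_k'|<h_k\quad\text{for all }k<n .
\end{align}
A controller therefore serves at most two points of the grid in $[0,1]^n$ with spacings $h_k$. Hence
\begin{align*}
\ln(2N_{\rm flux})\ge-\sum_{k<n}\ln h_k\ge n\beta D-n^2\ln D=(1+o(1))\frac{\beta^2D^2}{4\ln D}.
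\end{align*}

\emph{Lower bound on the features.} Suppose that a design has $p<n$ features. We use Lebesgue's covering theorem \cite{HW41}: if no point of $[0,1]^n$ lies in more than $n$ sets of a finite open cover, then some set of the cover meets two opposite faces.

Cover $\mathbb R^p$ by open sets of diameter less than $\delta$, with each point in at most $p+1$ of them. The connected components of their preimages under $\xi\mapsto E(\lambda_\xi)$ form an open cover of the cube, with each point in at most $n$ sets. Pass to a finite subcover. Some component meets two opposite faces, so for some $k$ it contains three points with $\xi_k=0,\frac12,1$. Their codes are within $\delta$ of each other. Letting $\delta\to0$ along a subsequence, we obtain three such points with the same code, hence the same controller. This contradicts \eqref{two}, so $p_{\rm flux}\ge n$.

Letting $\eta\to0$ and $\lambda_*\to B$ completes the proof.
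\end{pf}

If $B<4\pi^2$, every plant in $\Lambda$ has at most one unstable mode, and \eqref{main} is unchanged. The decoder in the upper bound can be chosen continuous, as noted at the end of Appendix~\ref{Asuff}.

\section{Stabilization under Full-State Feedback}\label{S5}

A full-state controller may apply a different sensor functional at each frequency, and the profile $u(\cdot,t)$ carries local information about $\lambda$. Even so, a controller whose gain obeys the bound below stabilizes only a very small part of a suitable family.

\begin{propo}\label{Pfull}
{\bf\em [share of plants stabilized by one controller]}
Fix $\kappa\in(0,\mu)$. For large $D$ there are an integer $n_*\ge D^2$ and a continuous map $\xi\mapsto\lambda_\xi$ from $[0,1]^{n_*}$ to $\Lambda$, with $\|\lambda_\xi-\lambda_{\xi'}\|_\infty\le|\xi-\xi'|$, that have the following property. For every controller, the points $\xi$ such that $\lambda_\xi$ is stabilized with gain at most $\exp(\e^{\kappa D})$ lie in a set of volume at most $\exp(-cD^2/\ln D)$.
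\end{propo}

\begin{pf}In Appendix~\ref{Afull}.\end{pf}

\begin{theorem}\label{T2}
{\bf\em [information needed under full-state feedback]}
Fix $0<\kappa<\mu<A$. There is $c>0$ such that, for large $D$,
\begin{align}
c\,\frac{D^2}{\ln D}&\le\ln N\big(D,\exp(\e^{\kappa D})\big)\le\ln N(D,\e^{AD})\le(1+o(1))\frac{\mu^2D^2}{4\ln D},\label{fullN}\\
c\,\frac{D}{\ln D}&\le p(D,\e^{AD})\le(1+o(1))\frac{\mu D}{2\ln D}.\label{fullp}
\end{align}
\end{theorem}

\begin{pf}
The upper bounds are contained in Theorem~\ref{T1}. The lower bound in \eqref{fullN} follows from Proposition~\ref{Pfull} by comparing volumes.

For \eqref{fullp} we use Gromov's Gaussian waist inequality \cite{G03}, \cite[Thm.~1.1]{Kl17}. It states that every continuous map $\mathbb R^{n_*}\to\mathbb R^p$, $1\le p\le n_*$, has a fiber such that, for every $\rho>0$, the standard Gaussian measure of its $\rho$-neighborhood is at least that of the centered ball of radius $\rho$ in $\mathbb R^p$.

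Consider a design with $p$ features and gain at most $\e^{AD}$. We may assume $1\le p\le D$. Applying the Gaussian distribution function in each coordinate gives a $1$-Lipschitz map $\mathbb R^{n_*}\to[0,1]^{n_*}$ that carries Gaussian measure to volume. Compose it with $\xi\mapsto E(\lambda_\xi)$ and take the fiber given by the waist inequality. All plants in this fiber receive the same controller $K$.

Let $\lambda_1$ be one of these plants, and let $\lambda_2\in\Lambda$ satisfy $\|\lambda_2-\lambda_1\|_\infty\le\rho=c\e^{-AD}$ with $c$ small. By \eqref{asym} and \eqref{gain}, the function \eqref{F} satisfies $|F-1|\le1/2$ on $\Cp$. Since $a_2=a_1/F$ and $b_2=b_1/F$, the controller $K$ stabilizes $\lambda_2$ with gain at most $C\e^{AD}\le\exp(\e^{\kappa D})$. Proposition~\ref{Pfull} now gives
\begin{align*}
\exp(-cD^2/\ln D)\ge(c\rho/\sqrt p)^p\ge\e^{-2ADp},
\end{align*}
which is the lower bound in \eqref{fullp}.
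\end{pf}

In particular, suppose that the gains $\gamma,q$ in \eqref{bs} are computed from the output of a DeepONet with $p$ continuous branch outputs. If the resulting controllers stabilize all of $\Lambda$ with closed-loop gain at most $\e^{AD}$, then $p\ge cD/\ln D$. This holds for any sensors, trunk network and training method, and whether or not the learned gains are close to the backstepping gains.

\section{Concluding Remarks}\label{S6}

Under LTI flux feedback, stabilizing a reaction-diffusion PDE through a long delay requires its characteristic function to accuracy $\e^{-(\mu+o(1))D}$ in the worst case. The resulting numbers of features and nats are given by \eqref{main}. Both are unbounded even with one unstable mode. They grow more slowly than $D$ and $D^2$, respectively, even for reactivities that are merely continuous.

For full-state feedback we have determined the orders of growth but not the constants, and the lower bounds assume a bound on the closed-loop gain. The controllers attaining the upper bounds are dynamic output feedbacks, and we do not claim that the form \eqref{bs} attains them. The theorems count the information that reaches the controller. They give no upper bound on the number of weights or on the cost of training. They also do not cover time-varying, nonlinear or adaptive controllers.

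\appendices

\section{Proof of Lemma~\ref{Lcube}}\label{Acube}

Put $g_k(x)=1-(2x-1)^{2k+2}$ and $\lambda=\lambda_*+\sum_{k<n}\theta_kg_k$. Define
\begin{align*}
\Psi_k(\theta)=\frac{n^{2k}}{k!}\big(\Delta_\lambda-\Delta_{\lambda_*}\big)^{(k)}(\lambda_*),\qquad k<n .
\end{align*}
For complex $\theta$ in the Euclidean unit ball, \eqref{growth} and Cauchy's estimate on $|s-\lambda_*|=n^2$ give $|\Psi_k|\le2\e^{n+1}$. Hence the second derivative of $\Psi$ has norm at most $\e^{Cn}$ on $|\theta|\le1/2$.

With $z^2=s-\lambda_*$, variation of constants shows that the derivative of $\Delta_\lambda(s)$ at $\lambda_*$ in a direction $g$ is
\begin{align*}
-\int_0^1g(x)\frac{\sinh(zx)\sinh(z(1-x))}{z^2}\dd x=-\sum_{k\ge0}\frac{(s-\lambda_*)^k}{2(2k+2)!}\int_0^1g\,g_k\dd x .
\end{align*}
Thus $-\Psi'(0)$ is the Gram matrix of $g_0,\dots,g_{n-1}$ with row $k$ multiplied by $n^{2k}/(2(2k+2)!)$. This factor is at least $\e^{-Cn}$, because $(2k+2)!\le(2n)^{2k+2}$.

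Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree at most $2n$ in $2x-1$ are bounded by $\e^{Cn}$ times its $L^2(0,1)$ norm. In $\sum\theta_kg_k$, the coefficient of $(2x-1)^{2k+2}$ is $-\theta_k$. So the least eigenvalue of the Gram matrix is at least $\e^{-Cn}$, and $\|\Psi'(0)^{-1}\|\le\e^{Cn}$.

Since $\Psi(0)=0$, the contraction proof of the inverse function theorem gives a continuous real inverse $y\mapsto\theta(y)$ on a ball $|y|\le\e^{-C_1n}$, with $|\theta(y)|\le\e^{C_1n}|y|$. Here $C_1$ is independent of $n$. Take $y=\e^{-C_*n}\xi$ with $C_*=C_1+2$. As $\|g_k\|_{C^r}\le Cn^r$, the resulting $\lambda_\xi$ satisfies $\|\lambda_\xi-\lambda_*\|_{C^r}\le\e^{-n}$ for large $n$. In particular, it belongs to $\Lambda$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{Psuff}}\label{Asuff}

We construct real, stable, strictly proper rational functions $Q_1,Q_2$ such that
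\begin{align}\label{chi}
\chi_\lambda:=(1-Q_1)\Delta_\lambda-\e^{-Ds}Q_2\quad\text{satisfies}\quad|\chi_\lambda/H-1|\le\tfrac12\ \text{ on }\re s\ge0
\end{align}
for every $\lambda$ in the statement. The controller is $\hat U=Q_1\hat U+Q_2\hat u_x(0)$.

\emph{Interpolation.} Fix $J$ with $\pi^2(J+1)^2\ge B+1$, and write $\mu_j=\mu_j(\lambda_0)$. Then $\mu_{J+1}\le-1$, and $\mu_1,\dots,\mu_J$ lie in $I=[-\pi^2J^2-B,\mu]$. Fix $\Omega>1$ so large that $|1+s/\Omega|\le\e^{\eta/5}$ within distance $1$ of $I$. Let $m=\lceil D\rceil$, and let $P$ be the polynomial of degree less than $J$ that interpolates
\begin{align*}
g(s)=-\e^{Ds}H(s)(1+s/\Omega)^m
\end{align*}
at $\mu_1,\dots,\mu_J$. By Cauchy's estimate on circles of radius $1/D$, the derivatives of $g$ of order less than $J$ are at most $CD^J\e^{(\mu+\eta/5)D}$ on $I$. Newton's interpolation formula then bounds the coefficients of $P$ by $\e^{(\mu+\eta/4)D}$. Set
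\begin{align*}
Q_2=\frac{P}{(1+s/\Omega)^m},\qquad W=\frac{H+\e^{-Ds}Q_2}{\Delta_{\lambda_0}} .
\end{align*}
The interpolation conditions make $W$ holomorphic on $\re s>-1$.

\emph{High frequencies.} On $\re s\ge0$ we have $|1+s/\Omega|\ge|s|/\Omega$. So for large $D$, $|Q_2|\le1$ there when $|s|\ge\Omega\e^{\mu+\eta+1}$. By \eqref{asym}, we can fix $R\ge\Omega\e^{\mu+\eta+1}$ such that also $|H/\Delta_{\lambda_0}|\le2$ and $|\Delta_\lambda/\Delta_{\lambda_0}-1|\le1/8$ for $|s|\ge R$. In this region $|W|\le4$, $W\to1$ at infinity, and
\begin{align}\label{err}
|W(\Delta_\lambda-\Delta_{\lambda_0})|\le|H|/4 .
\end{align}

\emph{Low frequencies.} Let $\re s\ge0$ and $|s|\le R$. Some circle about $s$ of radius at most $1/D$ stays at distance at least $c/D$ from $\mu_1,\dots,\mu_J$. On it, $|\Delta_{\lambda_0}|\ge cD^{-J}$ by \eqref{prod}, while $\e^{-Ds}$ and $(1+s/\Omega)^{-m}$ are bounded. The maximum principle gives $|W(s)|+|Q_2(s)|\le\e^{(\mu+\eta/3)D}$. By Lemma~\ref{Lprop}, $|\Delta_\lambda-\Delta_{\lambda_0}|\le\e^{-(\mu+\eta/2)D}$ on $|s|\le R$. Hence \eqref{err} holds on all of $\re s\ge0$.

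\emph{Rational approximation.} We have $W\Delta_\lambda-\e^{-Ds}Q_2=H+W(\Delta_\lambda-\Delta_{\lambda_0})$. As a function of $1/(s+1)$, $1-W$ is holomorphic in a disc, continuous on its closure, real on the real axis, and zero at the boundary point $0$. It is therefore a uniform limit of real polynomials in $1/(s+1)$ without constant term. Since $|\Delta_\lambda|\le C|H|$, a close enough approximant $Q_1$ gives \eqref{chi}. Then $a_\lambda=(1-Q_1)/\chi_\lambda$ and $\|b_\lambda\|=|Q_2/\chi_\lambda|$, so $\Gamma\le C\e^{(\mu+\eta/3)D}\le\e^{(\mu+\eta)D}$.

\emph{Exponential stability.} Realize the controller as
\begin{align*}
\dot\zeta=\mathsf A\zeta+\mathsf B_1U+\mathsf B_2u_x(0,t),\qquad U=\mathsf C\zeta,
\end{align*}
with $\mathsf A$ Hurwitz. The state consists of $u\in L^2$, $\zeta$, and a continuous input history ending at $\mathsf C\zeta$. For $0<t\le D$, the flux $u_x(0,t)$ is bounded by a multiple of $t^{-3/4}$ times the norm of the initial state. Solving on successive intervals of length $D$ therefore defines a strongly continuous semigroup. It is compact for $t>2D$, by parabolic smoothing and the Arzel\`a--Ascoli theorem. An eventually compact semigroup is exponentially stable if its generator has no eigenvalue in $\re s\ge0$ \cite[Ch.~IV--V]{EN00}.

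Such an eigenvalue would give a solution $u=\e^{st}y_0\varphi_\lambda$, $U=\e^{st}U_0$, with $\Delta_\lambda y_0=\e^{-Ds}U_0$ and $(1-Q_1)U_0=Q_2y_0$. Then $\chi_\lambda y_0=0$, so $y_0=U_0=0$. Since $\mathsf A$ is Hurwitz, also $\zeta=0$, a contradiction.\hfill$\blacksquare$

Condition \eqref{chi} is convex in $(Q_1,Q_2)$. Cover the closure of the range of $(E_0,\dots,E_{n-1})$ by finitely many open cubes of half-side $\e^{-(\mu+\eta)D}/(2n)$ centered in that range, and combine their pairs $(Q_1,Q_2)$ with a partition of unity. By \eqref{close}, this gives a continuous decoder in Theorem~\ref{T1}.

\section{Proof of Lemma~\ref{Ldelay}}\label{Adelay}

Let $G=\Delta_1F/\Delta_2$. By \eqref{ab} and \eqref{asym}, on unit discs centered at large real $x$,
\begin{align}\label{Ginf}
G=\frac{1-\e^{-Ds}K\varphi_2/\Delta_2}{1-\e^{-Ds}K\varphi_1/\Delta_1}=1+O(\sqrt x\,\e^{-Dx}).
\end{align}
The implied constant here depends on $K$ and $D$, but it will not enter the final estimate. The function
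\begin{align*}
g=\Delta_1\Delta_2\,G'/G=\Delta_1'\Delta_2-\Delta_1\Delta_2'+\Delta_1\Delta_2\,F'/F
\end{align*}
is holomorphic on $\Cp$. By \eqref{growth}, \eqref{hyp} and $\re\sqrt{1+s}\ge|1+s|^{1/2}/2$, there is $C_1$ such that
\begin{align*}
g_1(s)=M^{-1}g(s)\exp\big(-C_1\sqrt{D(1+s)}\big)
\end{align*}
has modulus at most $1$ on $\re s\ge\eta$.

Let $0<D'<D$. The function $g_1(s)\e^{D'(s-\eta)}$ is of exponential type and is bounded by $1$ on $\re s=\eta$. By \eqref{Ginf} it is also bounded on $[\eta,\infty)$. The Phragm\'en--Lindel\"of principle, applied in the two quadrants and then in the half-plane, bounds it by $1$ throughout. Letting $D'\to D$,
\begin{align}\label{gsmall}
|g(s)|\le M\exp\big(C_1\sqrt{D|1+s|}-D(\re s-\eta)\big),\qquad\re s\ge\eta .
\end{align}

Integrate $G'/G$ from $+\infty$ along the real axis to $\mu_1(\lambda_1)+\eta$, and then along $\partial\mathcal D_0$. By \eqref{prod}, $|\mu_1(\lambda_1)-\mu_1(\lambda_2)|\le\eta/2$ and $|\Delta_j|\ge c$ on this path. Also $\re s-\eta\ge\nu-9\eta/4$ on it. From \eqref{Ginf} and \eqref{gsmall}, for large $D$ and at every point of $\partial\mathcal D_0$, some value of $\ln G$ has modulus at most $M\e^{-(\nu-3\eta)D}=\epsilon$. This proves the first claim. If $\epsilon\le1$, then $|\Delta_1F-\Delta_2|=|\Delta_2||G-1|\le C\epsilon$ on $\partial\mathcal D_0$, and the maximum principle gives the second.\hfill$\blacksquare$

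\section{Proof of Proposition~\ref{Pthree}}\label{Athree}

Suppose that a flux controller stabilizes $\lambda_1,\lambda_2,\lambda_3$ and that all three distances exceed $\e^{-(\nu-4\eta)D}$. For a flux controller, $\ell f=\ell_0f'(0)$ with a scalar holomorphic function $\ell_0$. The functions $F_j=a_1\Delta_j+\ell_0$ have no zeros in $\Cp$, and $F_1=1$, $F_2=F$. Put
\begin{align*}
\delta_1=\Delta_2-\Delta_3,\qquad\delta_2=\Delta_3-\Delta_1,\qquad\delta_3=\Delta_1-\Delta_2 .
\end{align*}
Then $\delta_1+\delta_2F_2+\delta_3F_3=0$. Let $Z$ be the zero set of $\delta_1\delta_2\delta_3$. On $\Cp\setminus Z$, the function
\begin{align*}
\mathcal R=-\delta_2F/\delta_1=1+\delta_3F_3/\delta_1
\end{align*}
is holomorphic and omits $0$ and $1$.

\emph{Step 1: the exceptional set.} Each $|\delta_j|$ exceeds $\e^{-\nu D}$ at some point of the closed unit disc. Jensen's formula about that point and \eqref{growth} give, for $t\ge1$,
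\begin{align}\label{jensen}
\#\big(Z\cap\{|s|\le t\}\big)\le C(D+\sqrt t),\qquad\iint_{|s|\le t}\big|\ln|\delta_j|\big|\le Ct^2(D+\sqrt t).
\end{align}

\emph{Step 2: a local estimate.} Landau's inequality \cite{H79} states that $|f'(0)|\le C|f(0)|\big(1+\big|\ln|f(0)|\big|\big)$, with an absolute constant, whenever $f$ is holomorphic in the unit disc and omits $0$ and $1$. Hence $v=\ln\big(1+\big|\ln|\mathcal R|\big|\big)$ is locally Lipschitz on $\Cp\setminus Z$, with
\begin{align*}
|\nabla v(z)|\le C/\operatorname{dist}(z,Z\cup\ii\mathbb R).
\end{align*}
Let $\mathcal D$ be a disc of radius $\rho$ whose concentric open double lies in $\Cp$ and contains at most $n$ points of $Z$, where $n\ge1$. Integrate separately over the points within distance $\rho/\sqrt n$ of $Z$ and over the rest. This gives the first inequality below, and Poincar\'e's inequality gives the second:
\begin{align}\label{osc}
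\iint_{\mathcal D}|\nabla v|\le C\rho\sqrt n,\qquad\frac1{\rho^2}\iint_{\mathcal D}|v-v_{\mathcal D}|\le C\sqrt n .
\end{align}
Here $v_{\mathcal D}$ is the mean of $v$ over $\mathcal D$. Poincar\'e's inequality applies because $v$ is integrable and has only finitely many singular points in $\mathcal D$, so that $v\in W^{1,1}(\mathcal D)$.

\emph{Step 3: a global estimate.} Let $h=\ln|F|$, which is harmonic on $\Cp$, and put $M=1+\max_{\mathcal D_0}|h|$. By concavity of the logarithm and \eqref{jensen}, $v_{\mathcal D_0}\le\ln(M+CD)$.

Fix $s$ with $\re s\ge\eta$, and let $\mathcal D_s$ be the disc of radius $\eta/2$ about $s$. Join $\mathcal D_0$ to $\mathcal D_s$ by a chain of at most $C\ln(2+|s|)$ discs whose doubles lie in $\Cp\cap\{|z|\le C|1+s|\}$, with consecutive discs sharing a fixed fraction of the area of each. Such a chain is obtained by moving right along the real axis to $|s|+\nu+1$, then vertically, then left to $s$, with radii proportional to the real part, and finally shrinking concentrically. By \eqref{jensen}, estimate \eqref{osc} holds on each disc with $n=C(D+|s|^{1/2})$. Consecutive means differ by at most $C\sqrt n$, so
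\begin{align}\label{chain}
v_{\mathcal D_s}\le\ln(M+CD)+C\sqrt n\ln(2+|s|)\le\ln M+C\sqrt{D|1+s|}.
\end{align}

Choose a circle about $s$, of radius between $\eta/4$ and $\eta/2$ and avoiding $Z$, on which the integrals of $|\nabla v|$, $|v-v_{\mathcal D_s}|$ and $\big|\ln|\delta_2/\delta_1|\big|$ are each at most $C$ times their integrals over $\mathcal D_s$. By \eqref{osc}, $v\le v_{\mathcal D_s}+C\sqrt n$ everywhere on this circle. Moreover, $|h|\le\e^v+\big|\ln|\delta_2/\delta_1|\big|$. Since $h$ is harmonic, $|F'(s)/F(s)|=|\nabla h(s)|$ is at most $C$ times the integral of $|h|$ over the circle. Together with \eqref{jensen} and \eqref{chain}, this proves \eqref{hyp}, with $C_0$ independent of $M$ and of the controller.

\emph{Step 4: bounding $M$.} On $\partial\mathcal D_0$ we have $\big|\ln|\Delta_1/\Delta_2|\big|\le C$. Lemma~\ref{Ldelay} and the maximum principle give
\begin{align*}
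M\le C+M\e^{-(\nu-3\eta)D}.
\end{align*}
Hence $M\le2C$ for large $D$. The second part of Lemma~\ref{Ldelay} and \eqref{id} now yield $|\ell_0\delta_3|\le C\e^{-(\nu-3\eta)D}$ on $\mathcal D_0$. Since $\ell_0=1$ at the center of $\mathcal D_0$, the mean of $\ln|\ell_0|$ over $\partial\mathcal D_0$ is nonnegative. So the mean of $\ln|\delta_3|$ is at most $C-(\nu-3\eta)D$. Lemma~\ref{Lprop} gives $\sd(\lambda_1,\lambda_2)\le\e^{-(\nu-4\eta)D}$, a contradiction.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{Pfull}}\label{Afull}

Fix $\lambda_*$ and $\eta$ as in Section~\ref{S4}, with $\beta:=\nu-4\eta-\kappa>0$. Set
\begin{align*}
L=\lfloor\e^{\beta D/300}\rfloor,\qquad\varepsilon=\frac1L,\qquad n=\Big\lfloor\frac{\beta D}{4000\ln D}\Big\rfloor,\qquad m=\lceil D^2\rceil,\qquad V=L^n .
\end{align*}
Then $cD^2/\ln D\le\ln V\le CD^2/\ln D$. We prove the volume bound $V^{-1/3}$. For functions of $s$, write $\|g\|_\rho=\max_{|s-\nu|\le\rho}|g(s)|$.

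\emph{Step 1: the family.} We prescribe the first eigenfunction and derive the reactivity from it. Let $\phi_0=\sin(\pi x)/\pi$. For a small smooth $f$ supported in $[\frac14,\frac34]$, put
\begin{align}\label{fam}
\phi=\phi_0+f,\qquad\lambda=\nu-\phi''/\phi=\lambda_*-(f''+\pi^2f)/\phi .
\end{align}
Then $\varphi_\lambda(\cdot,\nu)=\phi$ is positive on $(0,1)$, so $\mu_1(\lambda)=\nu$. Differentiate \eqref{ode} in $s$, multiply by $\phi$ and integrate by parts. Since $\phi'(1)=-1$, this gives
\begin{align}\label{norming}
\Delta_\lambda'(\nu)=\int_0^1\phi^2\dd x .
\end{align}

Divide $[\frac14,\frac34]$ into $2m+1$ intervals of equal length $l$. From right to left, they form $m$ pairs, each a \emph{test interval} followed by a \emph{code interval}, and then one last code interval. Let $h=l/(n+1)$, so that $h\ge D^{-3}$ for large $D$. Let $\psi(x)=\psi_0(x/h)/h$, where $\psi_0\ge0$ is a fixed smooth even function with integral $1$ and support in $(-\frac12,\frac12)$.
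\begin{itemize}
\item On a test interval with midpoint $\bar x$, let $f=\tau\varepsilon^5\psi(x-\bar x)$, with a parameter $\tau\in[0,3]$.
\item On a code interval $[x_0,x_0+l]$, let $x_j=x_0+jh$ and
\begin{align*}
q=\varepsilon^6\sum_{j=1}^n\theta_j\,(\psi'''+4\pi^2\psi')(x-x_j),\qquad\theta\in[0,L]^n .
\end{align*}
Let $f$ solve $f''+\pi^2f=-q\phi_0$ with zero data at $x_0$. The function $q$ is orthogonal to $1$, $\cos2\pi x$ and $\sin2\pi x$, so $q\phi_0$ is orthogonal to $\sin\pi x$ and $\cos\pi x$. Hence $f$ vanishes near both ends of the interval.
\end{itemize}
Each interval has its own parameters, and $\lambda$ on that interval depends only on them. Rescale all parameters to $[0,1]$ and collect them in $\xi$. Then $\|f\|_{C^{r+2}}$, and the Lipschitz constant of $\xi\mapsto f$ in that norm, are at most $\varepsilon^5D^C$. For large $D$, the map $\xi\mapsto\lambda_\xi$ therefore has the regularity claimed, and its values are near $\lambda_*$.

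\emph{Step 2: a linear constraint.} Fix a controller that stabilizes some member $\lambda_1$ of the family with gain at most $\exp(\e^{\kappa D})$, and let $\lambda_2$ be any such member. By \eqref{Fbound} and the gradient estimate for the harmonic function $\ln|F|$, condition \eqref{hyp} holds with $M=\e^{\kappa D}$ and $C_0=1$. Define the $X^*$-valued holomorphic function
\begin{align*}
\mathcal L(s)g=(\ell\varphi_1)\,g(1)-\Delta_1\,\ell g ,
\end{align*}
which does not depend on $\lambda_2$. By \eqref{id} and Lemma~\ref{Ldelay},
\begin{align}\label{constraint}
\mathcal L(\nu)g=g(1),\qquad\|\mathcal L\varphi_2\|_\eta\le\e^{-\beta D}\le\varepsilon^{300}.
\end{align}
It suffices to bound the volume of the closed set $S=\{\xi:\|\mathcal L\varphi_{\lambda_\xi}\|_\eta\le\varepsilon^{300}\}$.

Fix the fractional parts of all the parameters $\tau$ and $\theta_j$, assumed nonzero. There remain three equally spaced choices on each test interval and $V$ choices on each code interval. By Fubini's theorem, it is enough to show that $S$ has density less than $V^{-1/3}$ in this finite product.

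The map $g\mapsto g'$ identifies $X$ with $C[0,1]$. So $\mathcal L(s)g=\int g'\dd\sigma_s$ for measures $\sigma_s$ depending holomorphically on $s$. Define a row vector $w(x)$, holomorphic in $s$, by requiring
\begin{align*}
\int_{[x,1]}g'\dd\sigma_s=w(x)\begin{pmatrix}g(x)\\g'(x)\end{pmatrix}
\end{align*}
for every solution of $g''=(s-\lambda)g$. It depends only on $\lambda|_{[x,1]}$. If $T$ is the transfer matrix of this equation from $x'$ to $x>x'$, then
\begin{align}\label{affine}
w(x')=w(x)T+\omega,
\end{align}
where $T$ and the row vector $\omega$ depend only on $\lambda|_{[x',x]}$. We need no bound on $\omega$. All transfer matrices and their inverses are bounded by $C$ on $|s-\nu|\le\eta$.

\emph{Step 3: a test interval separates the vectors $w$.} Fix the choices to the right of a test interval, and let $w_0,w_1,w_2$ be the values of $w$ at its left end for its three choices, in increasing order. We claim that
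\begin{align}\label{test}
\|w_i-w_1\|_{\eta/4}\ge c\varepsilon^{10}\quad\text{for some }i\in\{0,2\}.
\end{align}
Complete the three choices by $f=0$ on the left, and let $\Xi$ be the second difference of the three resulting functions $\varphi_\lambda$. Then $\mathcal L\Xi=(w_0-2w_1+w_2)Y$, where $Y$ is their common, bounded vector of Cauchy data at the left end. At $s=\nu$ we have $\Xi=0$, because $\phi$ is affine in $\tau$. By \eqref{constraint} and \eqref{norming},
\begin{align*}
(\mathcal L\Xi)'(\nu)=\partial_s\Xi(1,\nu)=2\varepsilon^{10}\int\psi^2\dd x\ge\varepsilon^{10}.
\end{align*}
Cauchy's estimate gives \eqref{test}.

\emph{Step 4: different choices on a code interval are distinguishable.} Let $T,\tilde T$ be the transfer matrices across a code interval for two choices $\theta\ne\tilde\theta$. Let $Y$ be the Cauchy data of $\varphi_{\lambda_*}$ at its left end. Let $\delta$ denote either $\det(T-\tilde T)$ or $\det(TY,\tilde TY)$. We claim that, for every $g$ holomorphic on $\Cp$ and $\rho\in\{\eta,\eta/2\}$,
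\begin{align}\label{divide}
\|g\|_{\rho/2}\le C\varepsilon^{-135}\|\delta g\|_\rho .
\end{align}

Let $s\in[\nu+\eta/8,\nu+\eta/4]$. Then $k=2\sqrt{\lambda_*-s}$ ranges over a fixed compact interval $I\subset(0,2\pi)$. Integration by parts gives
\begin{align}\label{fourier}
\int(q-\tilde q)\cos kx\dd x=\varepsilon^6k(4\pi^2-k^2)\Big(\int\psi\cos kx\dd x\Big)\sum_{j=1}^n(\theta_j-\tilde\theta_j)\sin kx_j .
\end{align}
The product of the factors between $\varepsilon^6$ and the sum is at least $c$. As a function of $k$, the sum has $2n$ frequencies $\pm x_j$, whose mutual distances lie in $[h,2]$. One of them has a coefficient of modulus at least $1/2$.

Put $\varsigma=|I|/(2n)$, and apply to the sum the operators $g\mapsto g(\cdot+\varsigma)-\e^{\ii\varsigma x}g$ for the other $2n-1$ frequencies $x$. Each operator removes one frequency and at most doubles the supremum, taken over an interval shorter by $\varsigma$. It multiplies the surviving term by a factor of modulus at least $\varsigma h/2$. So the maximum modulus of the sum on $I$ is at least
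\begin{align*}
\tfrac12(\varsigma h/4)^{2n-1}\ge D^{-10n}\ge\e^{-\beta D/400}.
\end{align*}
For large $D$, \eqref{fourier} therefore has modulus at least $\varepsilon^7$ at some $s_*\in[\nu+\eta/8,\nu+\eta/4]$.

At $s=s_*$, let $\Phi$ be the fundamental matrix formed from $y_1=\cos(kx/2)$ and $y_2=(2/k)\sin(kx/2)$. It has determinant $1$, and $Y$ is the second column of $\Phi(x_0)$. By \eqref{fam}, $\lambda-\lambda_*=q+O(\varepsilon^{10}D^C)$ on the code interval, and $q=O(\varepsilon^5D^C)$. Variation of constants gives
\begin{align*}
\Phi(x_0+l)^{-1}T\Phi(x_0)=\mathrm{Id}+\int q\begin{pmatrix}y_1y_2&y_2^2\\-y_1^2&-y_1y_2\end{pmatrix}\dd x+O(\varepsilon^{10}D^C).
\end{align*}
Using $\int q=\int\tilde q=0$, we obtain
\begin{align*}
\det(T-\tilde T)&=-k^{-2}\Big|\int(q-\tilde q)\e^{\ii kx}\dd x\Big|^2+O(\varepsilon^{15}D^C),\\
\det(TY,\tilde TY)&=-2k^{-2}\int(q-\tilde q)\cos kx\dd x+O(\varepsilon^{10}D^C).
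\end{align*}
In both cases $|\delta(s_*)|\ge\varepsilon^{15}$.

The function $\ln(C/|\delta|)$ is nonnegative and superharmonic on $|s-\nu|\le\rho$. The Poisson integral of its boundary values is thus at most $\ln(C\varepsilon^{-15})$ at $s_*$. By Harnack's inequality, it is at most $9\ln(C\varepsilon^{-15})$ on $|s-\nu|\le\rho/2$. Bounding $\ln|g|$ by the Poisson integral of $\ln|\delta g|-\ln|\delta|$ proves \eqref{divide}.

\emph{Step 5: counting.} Suppose that $S$ has density $d_0\ge V^{-1/3}$. Let $d_j$ be the largest conditional density of $S$ obtained by fixing the choices on the $j$ rightmost pairs. Then $d_0\le\dots\le d_m\le1$. Since $(9/8)^m>V^{1/3}$, some $j<m$ has $d_{j+1}\le\frac98d_j$. Fix choices attaining $d_j$.

For a choice $\alpha=(i,\theta)$ on pair $j+1$, let $w_\alpha$ be the value of $w$ at the left end of that pair. Let $S_\alpha$ be the set of choices on all remaining intervals that complete $\alpha$ to a point of $S$. The densities of the sets $S_\alpha$ have mean $d_j$ and are at most $\frac98d_j$. Call $\alpha$ \emph{popular} if $S_\alpha$ has density at least $d_j/8$. At most one eighth of the $\alpha$ are not popular. Hence there is a set $\Theta$ of at least $V/2$ values of $\theta$ for which all three $(i,\theta)$ are popular.

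Call popular choices $\alpha,\alpha'$ \emph{linked} if $S_\alpha\cap S_{\alpha'}$ has density greater than $1/V$. Every popular choice is linked to itself. If $\alpha,\alpha'$ are linked, the intersection contains two completions that differ only on the last code interval, where they have transfer matrices $T,\tilde T$. Let $T_0$ be their common transfer matrix from the right end of that interval to the left end of pair $j+1$. Subtracting the constraints that define $S$ gives
\begin{align*}
\|(w_\alpha-w_{\alpha'})T_0TY\|_\eta\le2\varepsilon^{300},\qquad\|(w_\alpha-w_{\alpha'})T_0\tilde TY\|_\eta\le2\varepsilon^{300}.
\end{align*}
By Cramer's rule and \eqref{divide}, linked choices satisfy
\begin{align}\label{linked}
\|w_\alpha-w_{\alpha'}\|_{\eta/2}\le C\varepsilon^{165}.
\end{align}

There cannot be $k_0=\lceil16V^{1/3}\rceil$ pairwise unlinked popular choices. Indeed, by inclusion and exclusion, the union of their sets $S_\alpha$ would have density at least $k_0V^{-1/3}/8-k_0^2/V>1$. Take a maximal pairwise unlinked family, and assign to each popular choice a member of this family to which it is linked.

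Let $i$ be the index in \eqref{test} for the test interval of pair $j+1$. Since $|\Theta|>k_0^2$, there are distinct $\theta,\tilde\theta\in\Theta$ such that $(i,\theta)$ and $(i,\tilde\theta)$ are assigned the same member, and so are $(1,\theta)$ and $(1,\tilde\theta)$. Now let $T,\tilde T$ be the transfer matrices for $\theta,\tilde\theta$ across the code interval of pair $j+1$. The translations in \eqref{affine} cancel in the identity
\begin{align*}
(w_i-w_1)(T-\tilde T)=\big(w_{(i,\theta)}-w_{(i,\tilde\theta)}\big)-\big(w_{(1,\theta)}-w_{(1,\tilde\theta)}\big).
\end{align*}
By \eqref{linked}, the right side is at most $C\varepsilon^{165}$ on $|s-\nu|\le\eta/2$. Multiplying by the adjugate of $T-\tilde T$ and applying \eqref{divide} gives $\|w_i-w_1\|_{\eta/4}\le C\varepsilon^{30}$. This contradicts \eqref{test} for large $D$.\hfill$\blacksquare$

\end{document}
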